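# Sharp Robustness Bounds for Probabilistic Gradients of Differential Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic sensitivity analysis conditions a Gaussian prior on finitely many noise-free linear functionals, which are themselves computed with error. Cockayne and Duncan bounded the resulting 2-Wasserstein change of the posterior to first order, with a constant containing the squared norm of the inverse Gram matrix. In this paper we determine the worst-case change for every prior, design and datum, and for errors of every size. Our upper and lower bounds agree up to universal constants in the value and in the size of the error. For small errors we obtain an explicit bound without remainder, and a necessary and sufficient condition for stability uniformly over a family of designs. For elliptic sensitivity equations tested against finite elements the method is shown to be stable uniformly in the mesh, whereas the earlier bound diverges polynomially.

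## 1 Introduction

Fitting a differential equation model to data usually calls for many gradients of a loss function, each of which costs the solution of a linear sensitivity equation. Cockayne and Duncan (2020) reduce this cost by placing a Gaussian prior on the solution of that equation and conditioning on $d$ linear functionals of it. The equation depends on the solution of the original model, which is known only approximately. The computed posterior is therefore conditioned on slightly wrong functionals and slightly wrong data.

The main theoretical result of that paper, Proposition 3.4 with its Corollary 3.5, bounds the 2-Wasserstein distance between the exact and the computed posterior. The bound has an unspecified second-order remainder, and its leading constant contains $\|G^{-1}\|^2$, where $G$ is the Gram matrix of the functionals. Gram matrices of smooth kernels are very badly conditioned. The bound thus deteriorates quickly as information is added, and it leaves open whether the method does too.

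We settle this question by computing the worst-case distance up to universal constants. For small errors the answer depends on the spectra of the posterior covariance, the Gram matrix and the map from data to posterior mean. For larger errors it also involves the spectrum of one indefinite operator, which measures how much information an error of the given size can destroy.

### 1.1 Related Work

The stability of Bayesian posteriors has been studied by Stuart (2010), Sprungk (2020) and Garbuno-Inigo et al. (2023), and Cvetković and Lie (2025) give lower as well as upper bounds. These works concern posteriors with a density with respect to the prior. The bounds of Lie et al. (2026) for linear Gaussian problems likewise assume a positive-definite noise covariance. Here there is no noise, and the two posteriors are typically mutually singular.

For noise-free conditioning, Pavesi et al. (2026) bound the error in the posterior mean of a meshless method whose operator is discretised. Seo et al. (2026) give Wasserstein upper bounds for replacing a curved constraint by its tangent space. Lumpp and Drton (2025) study Gaussian conditionals near singular covariance matrices. We know of no earlier two-sided estimate for a perturbed information operator. The weak-form information of Section 4 belongs to the class studied by Pförtner et al. (2022).

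The posterior mean is given by a weighted pseudoinverse (Eldén, 1982). The splitting of its error in Lemma S1, and the two first-order terms that result, are classical (Wedin, 1973), and the fragility of stiffly weighted problems is also known (Wei, 2005). Indefinite forms like the one used below appear in total least squares (Golub and Van Loan, 1980) and in $H^\infty$ estimation (Hassibi et al., 1999). From Cockayne and Duncan (2020) we take the use of projections and of couplings through nonsymmetric square roots.

### 1.2 Contributions

- We prove matching upper and lower bounds for the worst-case Wasserstein error, with no smallness assumption (Theorem 3.1).
- We give an explicit small-error bound in which every term is necessary (Proposition 3.2).
- We characterise the families of designs that are uniformly stable (Corollary 3.3).
- We prove mesh-independent stability, with sharp rates, for elliptic sensitivity equations (Proposition 4.1).

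### 1.3 Structure of the Paper

Section 2 describes the problem and the existing bound. Section 3 states the general results, Section 4 applies them, and Section 5 concludes. All proofs are in Section S1 of the supplementary material.

### 1.4 Notation

Throughout, $\mathcal H$ is a real separable Hilbert space with $\dim\mathcal H>d\ge1$. Its norm and all operator norms are written $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. An operator $A$ has adjoint $A^\dagger$, Hilbert–Schmidt norm $\|A\|_{\mathsf{HS}}$ and singular values $s_1(A)\ge s_2(A)\ge\cdots$. Finite decreasing sequences are padded with zeros. The map $x\mapsto\langle e,x\rangle v$ is written $v\otimes e$.

For an injective trace-class covariance $C$, the Cameron–Martin space $\mathcal H_C=C^{1/2}\mathcal H$ has norm $\|u\|_C=\|C^{-1/2}u\|$. We write $W_2$ for the 2-Wasserstein distance on $\mathcal H$, and $\mathsf B(C_1,C_2)=W_2(\mathcal N(0,C_1),\mathcal N(0,C_2))$.

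## 2 Background

### 2.1 Conditioning on Inexact Information

Let the prior be $\mathcal N(a,C)$ on $\mathcal H$, with $C$ injective. Let $\mathcal I:\mathcal H\to\mathbb R^d$ be bounded and surjective, so that $s:=s_d(\mathcal I)>0$. For $f\in\mathbb R^d$ define the Gram matrix, the gain and the weights by
$$G=\mathcal IC\mathcal I^\dagger,\qquad R=C\mathcal I^\dagger G^{-1},\qquad w=G^{-1}(f-\mathcal Ia).$$
Conditioning on $\mathcal Iu=f$ gives $\bar\mu=\mathcal N(\bar a,\bar C)$, where
$$\bar a=a+C\mathcal I^\dagger w,\qquad \bar C=C-R\mathcal IC .$$
A perturbed pair $(\hat{\mathcal I},\hat f)$, with $\hat{\mathcal I}$ surjective, gives $\hat\mu=\mathcal N(\hat a,\hat C)$ in the same way. Surjectivity is automatic when $\|\hat{\mathcal I}-\mathcal I\|<s$. Our object of study is
$$\omega(\epsilon,\delta)=\sup\left\{W_2(\bar\mu,\hat\mu):\ \|\hat{\mathcal I}-\mathcal I\|\le\epsilon,\ \ |\hat f-\hat{\mathcal I}\bar a|\le\delta\right\}.$$

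Measuring the data error by the residual $\hat f-\hat{\mathcal I}\bar a$ makes $\omega$ independent of the choice of origin in $\mathcal H$. The residual differs from $\hat f-f$ by at most $\epsilon\|\bar a\|$. Upper bounds on $\omega$ therefore always apply with $\delta=|\hat f-f|+\epsilon\|\bar a\|$, and the two ways of measuring data error are equivalent for tolerances above $2\epsilon\|\bar a\|$. If $f=\mathcal Iu^*$ and $\hat f=\hat{\mathcal I}u^*$ for a common $u^*$, one may take $\delta=\epsilon\|u^*-\bar a\|$.

### 2.2 The Existing Bound

With $\epsilon=\|\hat{\mathcal I}-\mathcal I\|$, Proposition 3.4 of Cockayne and Duncan (2020) reads
$$W_2(\bar\mu,\hat\mu)\le(C_{\mathcal I,1}+C_{\mathcal I,2})\,\epsilon+C_f|f-\hat f|+\mathcal O(\epsilon^2).\tag{1}$$
The constants are explicit and nonnegative, and
$$C_{\mathcal I,2}\ge\alpha\,\|G^{-1}\|^2\,\|C\|\,\|C\|_{\mathsf{HS}}^{1/2}\,\|\mathcal I\|\,\|\hat{\mathcal I}\|,\qquad\alpha=\|\mathcal IC\|+\|\hat{\mathcal I}C\|.\tag{2}$$
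The proof requires $\epsilon\alpha\|G^{-1}\|<1$. Their Corollary 3.5 applies (1) to sensitivity equations, at the price of a further factor $\sqrt d$.

**Example 2.1.** Let $\mathcal H=\mathbb R^2$, $C=\operatorname{diag}(1,\sigma^2)$, $a=0$, $f=0$ and $\mathcal I_tu=tu_1+u_2$. The posterior is the law of
$$\frac{\sigma}{\sqrt{t^2+\sigma^2}}\,(1,-t)\,\xi,\qquad\xi\sim\mathcal N(0,1).$$
At $t=0$ it moves with unit speed in $W_2$, whatever the value of $\sigma$. Yet it has moved a distance of order one by the time $t=\sigma$. Even an exact first-order constant can therefore be misleading.

## 3 Theoretical Analysis

### 3.1 Errors of Arbitrary Size

Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $\bar C$, let $r_1\ge\dots\ge r_d$ be the singular values of $R$, and let $g_1\le\dots\le g_d$ be the eigenvalues of $G$. Since $\mathcal IR=\mathrm{Id}$, we have $r_1\ge1/s$.

For $0<\epsilon<s$ consider the compact self-adjoint operator
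$$T_\epsilon=C^{1/2}\big(\epsilon^2\,\mathrm{Id}-\mathcal I^\dagger\mathcal I\big)C^{1/2}.$$
It is injective and has exactly $d$ negative eigenvalues (Lemma S2). Write its positive eigenvalues as $\epsilon^2c_1(\epsilon)\ge\epsilon^2c_2(\epsilon)\ge\cdots$, and its negative eigenvalue nearest to zero as $-g_1(\epsilon)$. As $\epsilon\to0$ we have $c_k(\epsilon)\to c_k$ and $g_1(\epsilon)\to g_1$. Put
$$\kappa(\epsilon)=\sqrt{c_1(\epsilon)/g_1(\epsilon)},\qquad\kappa=\sqrt{c_1/g_1},$$
and define
$$\begin{aligned}
\Omega_1(\epsilon)&=r_1+\min\{\epsilon\kappa(\epsilon)^2,\ \kappa(\epsilon)\},\\
\Omega_2(\epsilon)&=\epsilon\,c_1(\epsilon)\,\big|(\mathrm{Id}+\epsilon^2c_1(\epsilon)G^{-1})^{-1/2}w\big|,\\
\Omega_3(\epsilon)&=\Big(\sum_{k=1}^dc_k(\epsilon)\,\min\big\{1,\ \epsilon r_k+\epsilon^2c_k(\epsilon)/g_k\big\}^2\Big)^{1/2}.
\end{aligned}$$
Finally let $\Omega(\epsilon,\delta)=\delta\,\Omega_1(\epsilon)+\Omega_2(\epsilon)+\Omega_3(\epsilon)$ for $\epsilon<s$, and $\Omega(\epsilon,\delta)=\infty$ for $\epsilon\ge s$.

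**Theorem 3.1 (Sharp Robustness to Numerical Error).** *For every prior, information operator and datum as in Section 2.1, and all $\epsilon,\delta>0$,*
$$\frac1{204}\,\Omega(\epsilon/2,\delta)\ \le\ \omega(\epsilon,\delta)\ \le\ 5\,\Omega(2\epsilon,\delta).$$
*If $2\epsilon<s$, the covariances alone satisfy*
$$\frac1{183}\,\Omega_3(\epsilon/2)\ \le\sup_{\|\hat{\mathcal I}-\mathcal I\|\le\epsilon}\mathsf B(\bar C,\hat C)\ \le\ 5\,\Omega_3(2\epsilon).$$

The three terms describe, respectively, the amplification of data error, the shift of the mean when the constraint is tilted, and the change of covariance.

Let $\Omega^0$ and $\Omega_i^0$ denote the same expressions with $c_k,g_1$ in place of $c_k(\epsilon),g_1(\epsilon)$. Doubling $\epsilon$ multiplies $\Omega_i^0$ by at most four. By Lemma S2(3), $\omega(\epsilon,\delta)$ is therefore within universal factors of $\Omega^0(\epsilon,\delta)$ whenever $\epsilon r_1\le1/4$.

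### 3.2 Small Errors

The next result is the direct replacement for (1).

**Proposition 3.2 (Explicit Bound).** *Let*
$$\Lambda=\delta r_1+\epsilon c_1|w|+\epsilon\Big(\sum_{k=1}^dc_kr_k^2\Big)^{1/2}+\epsilon\delta\,\frac{c_1}{g_1}+\frac{\epsilon^2}2\Big(\sum_{k=1}^d\frac{c_k^3}{g_k^2}\Big)^{1/2}.$$
*If $\epsilon r_1<1$, then $\omega(\epsilon,\delta)\le(1-\epsilon r_1)^{-3}\Lambda$. If $\epsilon(r_1+\kappa)\le1$, then $\omega(\epsilon,\delta)\ge\Lambda/612$.*

**Corollary 3.3 (Uniform Stability).** *Fix the prior, and consider any family of information operators, with $d$ allowed to vary. The following are equivalent.*

1. *There are $K,\epsilon_0>0$ such that $\omega(\epsilon,\delta)\le K\big(\delta+\epsilon+\epsilon|f-\mathcal Ia|\big)$ for every member of the family, every $f$, and all $0<\epsilon\le\epsilon_0$ and $\delta>0$.*
2. *Both $\|R\|$ and $\|\bar C\|\,\|G^{-1}\|$ are bounded over the family.*

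An ill-conditioned Gram matrix is thus harmless when the gain stays bounded and the posterior variance is as small as the least eigenvalue of $G$.

### 3.3 Comparison with the Existing Bound

**Range of validity.** Since $r_1\le\alpha\|G^{-1}\|$, Proposition 3.2 applies whenever the proof of (1) does. Theorem 3.1 has no such restriction.

**Size of the constants.** We have $r_1\le(\|C\|/g_1)^{1/2}$. If $f=\mathcal Iu^*$ with $u^*-a\in\mathcal H_C$, then also $|w|\le g_1^{-1/2}\|u^*-a\|_C$. Even these crude estimates bound the first-order terms of $\Lambda$ using $\|G^{-1}\|^{1/2}$ in place of $\|G^{-1}\|^2$. Moreover, every term containing $\epsilon$ carries a factor of the posterior covariance.

**Example 3.4 (Example 2.1 continued).** At $t=0$ we have $r_1=c_1=1$ and $g_1=\sigma^2$. Hence $\Omega_3^0(\epsilon)=\min\{1,\epsilon+\epsilon^2/\sigma^2\}$, which captures both effects seen earlier.

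Now fix a small $t>0$ and let $\sigma\to0$. Then $r_1\to1/t$ and $c_1\to0$, so $\Omega_3^0\to0$. However, passing to $\mathcal I_0$ is a perturbation of size $t$, and it moves the posterior by a distance tending to one. The unperturbed spectra therefore no longer suffice in the formula once $\epsilon$ approaches $1/r_1$, which is why $T_\epsilon$ is needed.

## 4 Application to Elliptic Sensitivity Equations

### 4.1 Problem Definition

Let $D\subset\mathbb R^n$ be a bounded Lipschitz polytope, $\mathcal U=H_0^1(D)$ and $\mathcal F=H^{-1}(D)$. For a model $F(u,p)=0$, each forward or adjoint sensitivity equation has the form
$$A(p)u^*(p)=b(p),$$
where $A(p):\mathcal U\to\mathcal F$ is $\partial F/\partial u$ or its transpose. Fix parameter values $p_1,\dots,p_l$ at which $A(p_i)$ is bounded and coercive. As in Corollary 3.5 of Cockayne and Duncan (2020), the only assumption on the numerical error is
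$$\|\hat A(p_i)-A(p_i)\|_{\mathcal U\to\mathcal F}\le\epsilon,\qquad\|\hat b(p_i)-b(p_i)\|_{\mathcal F}\le\epsilon.\tag{3}$$

The prior is a $\mathcal U$-valued Gaussian process with covariance $k(p,p')C_0$, where the matrix $[k(p_i,p_j)]$ is positive definite. We assume that the Cameron–Martin space of $C_0$ is $H^\nu(D)\cap H_0^1(D)$, with an equivalent norm, for some $\nu\ge2$ with $\nu>1+n/2$. We work with the values at $p_1,\dots,p_l$, so $\mathcal H=\mathcal U^l$.

Let $V_h\subset\mathcal U$ be the continuous piecewise linear functions on a shape-regular, quasi-uniform simplicial mesh of width $h$. The information consists of the equations at $p_1,\dots,p_l$ tested against a basis of $V_h$. Thus $d$ is of order $h^{-n}$. Neither posterior depends on the choice of basis.

### 4.2 Results

**Proposition 4.1 (Mesh-Independent Robustness).** *There are $K,\epsilon_0,h_0>0$, independent of $h$, $a$ and $b$, with the following property. If $h\le h_0$ and (3) holds with $\epsilon\le\epsilon_0$, then $\hat{\mathcal I}$ is surjective and*
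$$W_2(\bar\mu,\hat\mu)\le K\epsilon\,(1+\|u^*\|+\|a\|),\qquad\mathsf B(\bar C,\hat C)\le K\epsilon\,h^{\nu-1-n/2}.$$
*For $l=1$ and every such $h$ and $\epsilon$, some perturbation satisfying (3) has $W_2(\bar\mu,\hat\mu)\ge\epsilon/K$, and some has $\mathsf B(\bar C,\hat C)\ge\epsilon h^{\nu-1-n/2}/K$.*

In an orthonormal basis of $V_h$, the proof shows that $\|G^{-1}\|$ is of order $h^{-2(\nu-1)}$. The other factors in (2) stay bounded below as $h\to0$. The leading term of the earlier Corollary 3.5 is therefore at least of order $\epsilon h^{-4(\nu-1)-n/2}$. For $n=2$ and $\nu=7/2$, the Sobolev order of the Matérn $5/2$ kernel, the bound improves from $\epsilon h^{-11}$ to $\epsilon$.

The estimate extends to other parameter values. The centred prior at $p$ is a linear combination of its values at the $p_i$, with scalar kriging weights $\lambda(p)\in\mathbb R^l$, plus an independent remainder. Giving both posteriors the same remainder shows that their marginals at $p$ are within $|\lambda(p)|\,W_2(\bar\mu,\hat\mu)$ of each other.

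## 5 Conclusion

We have determined, up to universal constants, how far a noise-free Gaussian posterior can move when its information is perturbed. For finite element information, refining the mesh does not amplify numerical error.

The constants in Theorem 3.1 have not been optimised. The lower bounds concern the worst perturbation of a given norm, so a particular solver may do better. The constant in Proposition 4.1 depends on the parameter values $p_i$. A natural next step is to use the two quantities in Corollary 3.3 to select these values along an optimisation path.

# Supplementary Material

## S1 Proofs

We use two inequalities for compact operators, due to Horn and to Fan (Gohberg and Krein, 1969, Chapter II). For $q\ge1$,
$$\sum_ks_k(A_1\cdots A_m)^q\le\sum_k\big(s_k(A_1)\cdots s_k(A_m)\big)^q,\qquad s_{2j-1}(A_1A_2)\le s_j(A_1)s_j(A_2).$$
We also use the formulas of Gelbrich (1990):
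$$W_2(\bar\mu,\hat\mu)^2=\|\bar a-\hat a\|^2+\mathsf B(\bar C,\hat C)^2,\qquad\mathsf B(C_1,C_2)^2=\operatorname{tr}(C_1+C_2)-2\sum_ks_k(C_1^{1/2}C_2^{1/2}).$$
With Horn's inequality the second gives
$$\mathsf B(C_1,C_2)^2\ge\sum_k\big(s_k(C_1)^{1/2}-s_k(C_2)^{1/2}\big)^2.\tag{S1}$$
Coupling through a common white noise, or by adding an independent Gaussian, gives respectively
$$\mathsf B(S_1S_1^\dagger,S_2S_2^\dagger)\le\|S_1-S_2\|_{\mathsf{HS}},\qquad\mathsf B(C_1,C_2)^2\le\operatorname{tr}(C_1-C_2)\ \text{ if }C_1\ge C_2.\tag{S2}$$

Write $N=\ker\mathcal I$ and $\bar S=\bar C^{1/2}$. Let $N_C=N\cap\mathcal H_C$, with norm $\|\cdot\|_C$, and let $Q$ be the orthogonal projection of $\mathcal H_C$ onto $N_C$. Hats and primes mark the corresponding objects for $\hat{\mathcal I}$ and $\mathcal I'$, whose posterior covariances are $\hat C$ and $C'$.

### S1.1 Lemmas

The first lemma collects standard facts about conditioning.

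**Lemma S1.**

1. *On $\mathcal H_C$ we have $Q=\mathrm{Id}-R\mathcal I$, and $\bar C=QC$. For $u\in\mathcal H_C$ and $y\in\mathbb R^d$,*
$$\langle u,Ry\rangle_C=\langle\mathcal Iu,G^{-1}y\rangle,\qquad\|u\|_C^2=\|Qu\|_C^2+|G^{-1/2}\mathcal Iu|^2.$$
2. *$N_C$ is dense in $N$, and $\bar S$ maps $N$ isometrically onto $N_C$. Any isometry $J$ of a Hilbert space onto $N_C$, viewed as a map into $\mathcal H$, has $JJ^\dagger=\bar C$. The nonzero $c_k$ are the eigenvalues of the form $\|u\|^2$ on $N_C$.*
3. *$\hat a-\bar a=\hat R(\hat f-\hat{\mathcal I}\bar a)-\hat Q(\bar a-a)$.*

*Proof.* The identity $\langle u,Cv\rangle_C=\langle u,v\rangle$ gives the formula for $\langle u,Ry\rangle_C$. Thus the range of $R$ is orthogonal to $N_C$ in $\mathcal H_C$. Together with $\mathcal IR=\mathrm{Id}$ this proves part 1.

The space $N_C=(\mathrm{Id}-R\mathcal I)\mathcal H_C$ is dense in $(\mathrm{Id}-R\mathcal I)\mathcal H=N$. The inclusion $\iota:N_C\to\mathcal H$ has adjoint $QC$, so $\iota\iota^\dagger=\bar C$. Part 2 follows from this and the polar decomposition of $\iota$.

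For part 3, subtract $\bar a-a$ from $\hat a-a=\hat R(\hat f-\hat{\mathcal I}\bar a)+\hat R\hat{\mathcal I}(\bar a-a)$. ∎

The next lemma shows that the spectrum of $T_\eta$ controls all nearby information operators, and that a single nearby operator nearly attains the resulting bounds. Put
$$q_\eta(u)=\|u\|^2-\eta^{-2}|\mathcal Iu|^2.$$

**Lemma S2.** *Let $0<\eta<s$.*

1. *$T_\eta$ is injective and has exactly $d$ negative eigenvalues. Moreover $c_k(\eta)\ge c_k$, $g_1(\eta)\le g_1$, and*
$$\|u\|^2\le c_1(\eta)\|u\|_C^2+\eta^{-2}|\mathcal Iu|^2\qquad(u\in\mathcal H_C).\tag{S3}$$
2. *If $\|\hat{\mathcal I}-\mathcal I\|\le\eta/2$, then $\hat c_k\le\frac43c_k(\eta)$ for all $k$, and $\hat g_1\ge\frac34g_1(\eta)$.*
3. *If $\eta r_1<1$, then $c_k(\eta)\le c_k/(1-\eta^2r_1^2)$ and $g_1(\eta)\ge(1-\eta^2r_1^2)g_1$.*
4. *If $\eta\le s/2$, there is $\mathcal I'$ with $\|\mathcal I'-\mathcal I\|\le\eta$ such that $c_k'\ge c_k(\eta)$ for all $k$, and $g_1'\le\frac32g_1(\eta)$.*

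*Proof.* Under the unitary map $C^{1/2}:\mathcal H\to\mathcal H_C$, the operator $T_\eta$ corresponds to the form $\eta^2q_\eta$. It is a product of injective operators. The form is nonnegative on $N_C$, which has codimension $d$. It is negative definite on $N^\perp$, and hence on a nearby $d$-dimensional subspace of the dense set $\mathcal H_C$. So there are exactly $d$ negative eigenvalues.

On $\mathcal H_C$, the nonzero $c_k(\eta)$ are thus the positive eigenvalues of $q_\eta$, which gives (S3). The numbers $g_1(\eta)$ and $g_1$ are the $d$th largest eigenvalues of the forms $-\eta^2q_\eta(u)$ and $|\mathcal Iu|^2$ respectively. We compare eigenvalues by the min–max principle.

For part 1, note that $q_\eta(u)=\|u\|^2$ on $N_C$, and that $-\eta^2q_\eta(u)\le|\mathcal Iu|^2$ everywhere.

For part 2, we have $q_\eta(u)\ge\frac34\|u\|^2$ on $\hat N$. For all $u$,
$$|\mathcal Iu|^2\le\big(|\hat{\mathcal I}u|+\tfrac\eta2\|u\|\big)^2\le\tfrac43|\hat{\mathcal I}u|^2+\eta^2\|u\|^2,$$
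so $|\hat{\mathcal I}u|^2\ge-\frac34\eta^2q_\eta(u)$.

For part 3, write $u=Qu+Ry$ with $y=\mathcal Iu$. Then
$$q_\eta(u)\le(\|Qu\|+r_1|y|)^2-\eta^{-2}|y|^2\le\frac{\|Qu\|^2}{1-\eta^2r_1^2}.$$
On the range of $R$ we have $-\eta^2q_\eta(Ry)\ge(1-\eta^2r_1^2)|y|^2\ge(1-\eta^2r_1^2)g_1\|Ry\|_C^2$.

For part 4, let $u_1,\dots,u_d$ be $\mathcal H_C$-orthonormal eigenvectors for the negative eigenvalues, with $-\eta^2q_\eta(u_1)=g_1(\eta)$. Let $N'$ be the orthogonal complement in $\mathcal H$ of the $d$ independent vectors $(\mathcal I^\dagger\mathcal I-\eta^2\mathrm{Id})u_j$. Then $N'\cap\mathcal H_C$ is the positive spectral subspace of $q_\eta$, so $q_\eta\ge0$ on $N'$ by density.

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $N'$ and put $\mathcal I'=\mathcal I(\mathrm{Id}-\Pi)$. Since $\|\mathcal I\Pi\|\le\eta<s$, this operator is surjective, and its kernel is $N'$. The inequality $\|u\|^2\ge q_\eta(u)$ on $N'_C$ gives $c_k'\ge c_k(\eta)$.

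As $Q'u_1=0$ and $\|u_1\|_C=1$, Lemma S1(1) gives $g_1'\le|\mathcal I'u_1|^2=|\mathcal Iv|^2$, where $v=u_1-\Pi u_1$. The vector $u_1$ is $q_\eta$-orthogonal to $N'$, so $q_\eta(v)=q_\eta(u_1)+q_\eta(\Pi u_1)\ge q_\eta(u_1)$. In other words,
$$|\mathcal Iv|^2-\eta^2\|v\|^2\le g_1(\eta).$$
Finally $\mathcal I'\mathcal I'^\dagger=\mathcal I\mathcal I^\dagger-\mathcal I\Pi\mathcal I^\dagger\ge3\eta^2\,\mathrm{Id}$ and $v\perp N'$. Hence $|\mathcal Iv|^2=|\mathcal I'v|^2\ge3\eta^2\|v\|^2$, and so $\frac23|\mathcal Iv|^2\le g_1(\eta)$. ∎

The third lemma gives an exact square root of the perturbed covariance.

**Lemma S3.** *Let $E:\mathcal H\to\mathbb R^d$ be bounded, with $\mathrm{Id}-RE$ invertible. Then*
$$\hat{\mathcal I}:=\mathcal I(\mathrm{Id}-RE)^{-1}=\mathcal I+E(\mathrm{Id}-RE)^{-1}$$
*is surjective, and $\hat C=\hat S\hat S^\dagger$ with*
$$\hat S=(\mathrm{Id}-RE)\,\bar S\,(\mathrm{Id}+Z^\dagger Z)^{-1/2},\qquad Z=G^{-1/2}E\bar S.$$
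*Consequently, with $\psi(x)=1-(1+x)^{-1/2}$,*
$$\mathsf B(\bar C,\hat C)\le\|RE\bar S\|_{\mathsf{HS}}+\|\bar S\psi(Z^\dagger Z)\|_{\mathsf{HS}}.\tag{S4}$$
*Every $\mathcal I+\Delta$ with $\|R\Delta\|<1$ has this form, with $E=\Delta(\mathrm{Id}+R\Delta)^{-1}$ and $\mathrm{Id}-RE=(\mathrm{Id}+R\Delta)^{-1}$.*

*Proof.* The algebraic identities follow from $\mathcal IR=\mathrm{Id}$. Since $R$ maps into $\mathcal H_C$, we have $\hat N_C=(\mathrm{Id}-RE)N_C$. For $x\in N$, Lemma S1 gives
$$\|(\mathrm{Id}-RE)\bar Sx\|_C^2=\|x\|^2+|Zx|^2.$$
So $\hat S$ maps $N$ isometrically onto $\hat N_C$, and it vanishes on $N^\perp$. Lemma S1(2) gives $\hat C=\hat S\hat S^\dagger$. Now apply (S2) to
$$\bar S-\hat S=RE\bar S(\mathrm{Id}+Z^\dagger Z)^{-1/2}+\bar S\psi(Z^\dagger Z).\qquad∎$$

The first bound in (S2) can be far from sharp, because a square root can be rotated without changing the covariance. The last lemma shows that it is sharp up to a constant for triangular perturbations. Let $e_1,e_2,\dots$ be orthonormal eigenvectors of $\bar C$ for $c_1,c_2,\dots$.

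**Lemma S4.** *Let $L=\sum_{j=1}^m\ell_j\otimes e_j$, where $\ell_j\perp e_1,\dots,e_{j-1}$ and $\|L\|\le\frac12$. Put $\hat C=(\mathrm{Id}+L)\bar C(\mathrm{Id}+L)^\dagger$. Then*
$$\mathsf B(\bar C,\hat C)\ge\tfrac15\Big(\sum_jc_j\|\ell_j\|^2\Big)^{1/2}.$$

*Proof.* Put $X^2=\sum_jc_j\|\ell_j\|^2=\|L\bar S\|_{\mathsf{HS}}^2$ and $H=L+L^\dagger$, so that $\|H\|\le1$. Triangularity gives
$$\|L^\dagger\bar S\|_{\mathsf{HS}}^2=\sum_j\|\bar S\ell_j\|^2\le X^2,\qquad\operatorname{tr}(L^2\bar C)=\sum_jc_j\langle\ell_j,e_j\rangle^2\ge0.$$
Therefore $\|H\bar S\|_{\mathsf{HS}}\le2X$, $\|H(\mathrm{Id}+L)\bar S\|_{\mathsf{HS}}\le3X$, and
$$\operatorname{tr}\big(H(\hat C-\bar C)\big)=2X^2+2\operatorname{tr}(L^2\bar C)+\operatorname{tr}(HL\bar CL^\dagger)\ge X^2.$$
For any coupling $(Y,\hat Y)$ of the two centred Gaussians, the left side equals $\mathbb E\langle\hat Y-Y,H(\hat Y+Y)\rangle$. By the Cauchy–Schwarz inequality this is at most $5X(\mathbb E\|\hat Y-Y\|^2)^{1/2}$. ∎

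### S1.2 Proofs of Main Results

#### Proof of Theorem 3.1

Taking suprema over surjective $\hat{\mathcal I}$ with $\|\hat{\mathcal I}-\mathcal I\|\le\epsilon$, put
$$\omega_1(\epsilon)=\sup\|\hat R\|,\qquad\omega_2(\epsilon)=\sup\|\hat Q(\bar a-a)\|,\qquad\omega_3(\epsilon)=\sup\mathsf B(\bar C,\hat C).$$
For each $\hat{\mathcal I}$ the residual ranges over the whole ball of radius $\delta$, so its sign can be chosen freely. Lemma S1(3) therefore gives
$$\max\{\delta\omega_1,\omega_2,\omega_3\}\le\omega\le\delta\omega_1+\omega_2+\omega_3.\tag{S5}$$

Suppose $\epsilon\ge s$. Take a unit vector $v$ with $\|\mathcal I^\dagger v\|=s$, and let $\hat{\mathcal I}=(\mathrm{Id}-\theta\,v\otimes v)\mathcal I$ with $\theta\uparrow1$. Then $\hat Rv=Rv/(1-\theta)$, so $\omega=\infty$ and the theorem holds. We may thus assume $\epsilon<s$.

**Upper bounds.** These are needed only when $\eta:=2\epsilon<s$. Let $\hat{\mathcal I}=\mathcal I+\Delta$ with $\|\Delta\|\le\eta/2$.

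*Step 1: $\omega_1(\epsilon)\le3\Omega_1(\eta)$.* Let $x=\hat Ry$ with $|y|=1$. Then $|\mathcal Ix|\le1+\frac\eta2\|x\|$ and $\|x\|_C^2\le1/\hat g_1$. Also $1/\hat g_1\le4/(3g_1(\eta))$ by Lemma S2(2). Write $\chi=\min\{\eta\kappa(\eta)^2,\kappa(\eta)\}$.

Suppose first that $\eta r_1\le1$. Since $\bar C\mathcal I^\dagger=0$, we have $Qx=\bar C\Delta^\dagger\hat G^{-1}y$. We also have $\|Qx\|\le\sqrt{c_1}\|x\|_C$. Hence
$$\|Qx\|\le\min\big\{\epsilon c_1/\hat g_1,\ \sqrt{c_1/\hat g_1}\big\}\le\tfrac2{\sqrt3}\chi.$$
From $x=Qx+R\mathcal Ix$ we obtain $\|x\|\le\frac2{\sqrt3}\chi+r_1+\frac12\|x\|$, which suffices.

Suppose next that $\eta r_1>1$. By (S3), $\|x\|\le\frac2{\sqrt3}\kappa(\eta)+\eta^{-1}+\frac12\|x\|$. Since $\kappa(\eta)\le\chi+1/(4\eta)$ and $\eta^{-1}<r_1$,
$$\|x\|\le\tfrac4{\sqrt3}\chi+\big(2+\tfrac1{\sqrt3}\big)r_1\le3\Omega_1(\eta).$$

*Step 2: $\omega_2(\epsilon)\le\frac43\Omega_2(\eta)$.* Put
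$$t=c_1(\eta),\qquad M=G^{-1}+(\eta^2t)^{-1}\mathrm{Id},\qquad\text{so that}\quad\Omega_2(\eta)=\sqrt t\,|M^{-1/2}w|.\tag{S6}$$
Let $x=\hat Q(\bar a-a)\in\hat N_C$. Then $\|x\|^2\le\frac43t\|x\|_C^2$ by Lemma S2(2), and $|\mathcal Ix|\le\frac\eta2\|x\|$. With Lemma S1(1) this gives $|M^{1/2}\mathcal Ix|^2\le\frac43\|x\|_C^2$. Therefore
$$\|x\|_C^2=\langle x,\bar a-a\rangle_C=\langle\mathcal Ix,w\rangle\le\tfrac2{\sqrt3}\|x\|_C\,|M^{-1/2}w|,$$
and so $\|x\|\le\frac43\Omega_2(\eta)$.

*Step 3: $\omega_3(\epsilon)\le5\Omega_3(\eta)$.* We split $\Delta$ into a part covered by Lemma S3 and a part of low rank. Let $m$ be the number of indices $k$ with $\eta r_k>1$. Let $V$ be the orthogonal projection onto the first $m$ right singular vectors of $R$. Put $\Delta'=(\mathrm{Id}-V)\Delta$ and $\mathcal I'=\mathcal I+\Delta'$.

Since $\|R\Delta'\|\le\frac12$, Lemma S3 applies to $\mathcal I'$, with $\|E\|\le\eta$ and $E=(\mathrm{Id}-V)E$. Horn's inequality and $\eta r_{k+m}\le\min\{1,\eta r_k\}$ give
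$$\|RE\bar S\|_{\mathsf{HS}}^2\le\sum_k\eta^2r_{k+m}^2c_k\le\Omega_3(\eta)^2.$$
The operator $Z$ has rank at most $d$, and Fan's inequality gives $s_{2j}(Z)^2\le s_{2j-1}(Z)^2\le\eta^2c_j/g_j$. The function $\psi$ is increasing, with $\psi(x)\le\min\{1,x/2\}$. Hence
$$\|\bar S\psi(Z^\dagger Z)\|_{\mathsf{HS}}^2\le\sum_kc_k\,\psi(s_k(Z)^2)^2\le2\sum_{j=1}^dc_j\min\{1,\eta^2c_j/g_j\}^2\le2\Omega_3(\eta)^2.$$
By (S4), $\mathsf B(\bar C,C')\le(1+\sqrt2)\Omega_3(\eta)$.

The difference $\hat{\mathcal I}-\mathcal I'=V\Delta$ has rank at most $m$. So $\hat N\cap N'$ has codimension at most $m$ in both $\hat N$ and $N'$. Let $C_*$ be the posterior covariance for an information operator with kernel $\hat N\cap N'$. By Lemma S1(1), $\hat C-C_*$ has rank at most $m$ and lies between $0$ and $\hat C$. Thus (S2) and Lemma S2(2) give
$$\mathsf B(\hat C,C_*)^2\le\sum_{k\le m}\hat c_k\le\tfrac43\sum_{k\le m}c_k(\eta)\le\tfrac43\Omega_3(\eta)^2.$$
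The same bound holds for $C'$. Since $1+\sqrt2+4/\sqrt3<5$, the triangle inequality completes the step.

With (S5), Steps 1–3 prove the upper bounds.

**Lower bounds.** Now put $\eta:=\epsilon/2<s/2$, and let $\mathcal I'$ be the operator from Lemma S2(4).

*Step 4: $\Omega_1(\eta)\le13\,\omega_1(\epsilon)$.* Write $c=c_1'$ and $g=g_1'$, and put
$$\theta=\min\{\eta/2,\sqrt{g/c}\},\qquad\tau=\theta c/g.$$
Then $\theta\tau\le1$. Since $c/g\ge\frac23\kappa(\eta)^2$, we also have $\tau\ge\frac13\min\{\eta\kappa(\eta)^2,\kappa(\eta)\}$. As $\omega_1\ge r_1$, it suffices to show that $\omega_1(\epsilon)\ge\tau/4$. This is clear if $\|R'\|\ge\tau/2$, so assume otherwise.

Choose unit vectors $e,v$ with $C'e=ce$ and $G'v=gv$, with signs such that $\zeta:=\theta\langle e,R'v\rangle\le0$. Put $E=\theta\,v\otimes e$. Then $\|R'E\|\le\frac12$, so $\hat{\mathcal I}=\mathcal I'(\mathrm{Id}-R'E)^{-1}$ is within $\eta$ of $\mathcal I'$, and hence within $\epsilon$ of $\mathcal I$.

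Let $x=R'v+\tau e$. For $z\in N_C'$, Lemma S1(1) gives
$$\langle x,(\mathrm{Id}-R'E)z\rangle_C=(\tau/c-\theta/g)\langle e,z\rangle=0.$$
So $\hat Qx=0$, that is, $x=\hat R\hat{\mathcal I}x$. Direct substitution shows that
$$x=(\mathrm{Id}-R'E)\Big(\tau e+\frac{1+\theta\tau}{1-\zeta}R'v\Big),\qquad\text{whence}\qquad|\hat{\mathcal I}x|=\frac{1+\theta\tau}{1-\zeta}\le2.$$
As $\|x\|\ge\tau-\|R'\|\ge\tau/2$, we obtain $\|\hat R\|\ge\tau/4$.

*Step 5: $\Omega_2(\eta)\le8\,\omega_2(\epsilon)$.* Let $u\in\mathcal H_C$ be nonzero with $|\mathcal Iu|\le\epsilon\|u\|$. The operator $\hat{\mathcal I}=\mathcal I(\mathrm{Id}-u\otimes u/\|u\|^2)$ is within $\epsilon$ of $\mathcal I$. Its kernel is $N_0\oplus\mathbb Ru$, where $N_0=N\cap u^\perp$.

Let $u_0$ be $u$ minus its $\mathcal H_C$-orthogonal projection onto $N_0\cap\mathcal H_C$. Then $\|u_0\|_C\le\|u\|_C$, while $\|u_0\|\ge\|u\|$ because $N_0\perp u$ in $\mathcal H$. Since $\bar a-a$ is $\mathcal H_C$-orthogonal to $N_C$, we have $\hat Q(\bar a-a)=\langle\mathcal Iu,w\rangle\,u_0/\|u_0\|_C^2$. Thus
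$$\omega_2(\epsilon)\ge\frac{\|u\|\,|\langle\mathcal Iu,w\rangle|}{\|u\|_C^2}.\tag{S7}$$

Define $t$ and $M$ by (S6), with the present $\eta$. Choose $z$ with $|M^{1/2}z|\le1$ and $\langle z,w\rangle=|M^{-1/2}w|$. Then $\|Rz\|_C\le1$ and $|z|\le\eta\sqrt t$, and (S3) gives $\|Rz\|\le\sqrt t$.

Choose $u_+$ with $\|u_+\|_C=1$, $q_\eta(u_+)=t$ and $\langle\mathcal Iu_+,w\rangle\ge0$. Then $\|u_+\|\ge\sqrt t$ and $|\mathcal Iu_+|\le\eta\|u_+\|$. The vector $u=u_++\frac13Rz$ satisfies
$$\|u\|\ge\tfrac23\|u_+\|,\qquad|\mathcal Iu|\le\tfrac43\eta\|u_+\|\le\epsilon\|u\|,\qquad\|u\|_C\le\tfrac43,\qquad\langle\mathcal Iu,w\rangle\ge\tfrac13|M^{-1/2}w|.$$
Inserting these in (S7) gives $\omega_2(\epsilon)\ge\frac18\Omega_2(\eta)$.

*Step 6: $\Omega_3(\eta)\le183\,\omega_3(\epsilon)$.* We first bound $\Omega_3^0(\eta)$ using a triangular perturbation. Let $F_1\subset\dots\subset F_d=\mathbb R^d$ be subspaces with $\dim F_k=k$. Let $m$ be the largest integer with $4m-3\le d$ and $c_m>0$. For $j=1,\dots,m$ in turn, choose a unit vector $v_j\in F_{4j-3}$ such that
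$$\langle v_j,v_i\rangle=\langle v_j,G^{-1}v_i\rangle=\langle Rv_j,Rv_i\rangle=\langle Rv_j,e_i\rangle=0\qquad(i<j).$$
This is possible because there are only $4j-4$ linear conditions. Fix the sign so that $\langle Rv_j,e_j\rangle\ge0$.

Let $\theta_j$ be the largest number in $(0,\eta]$ for which
$$x_j=\theta_j\|Rv_j\|\qquad\text{and}\qquad y_j=\theta_j^2c_j|G^{-1/2}v_j|^2$$
satisfy $x_j+y_j\le\frac13$. Apply Lemma S3 with $E=\sum_j\theta_j\,v_j\otimes e_j$. By orthogonality $\|E\|\le\eta$ and $\|RE\|\le\frac13$, so $\|\hat{\mathcal I}-\mathcal I\|\le\frac32\eta\le\epsilon$.

The operator $Z^\dagger Z=\sum_jy_j\,e_j\otimes e_j$ commutes with $\bar S$. Hence $\hat S=(\mathrm{Id}+L)\bar S$, where $L=\sum_j\ell_j\otimes e_j$ and
$$\ell_j=-\psi(y_j)e_j-(1+y_j)^{-1/2}\theta_jRv_j.$$
Here $\ell_j\perp e_i$ for $i<j$, and $\|L\|\le\frac16+\frac13$, so Lemma S4 applies. By concavity $\psi(y)\ge\frac25y$ on $[0,\frac13]$. The choice of sign then gives
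$$\|\ell_j\|^2\ge\tfrac4{25}y_j^2+\tfrac34x_j^2\ge\tfrac19(x_j+y_j)^2.$$
Either $\theta_j=\eta$ or $x_j+y_j=\frac13$. We conclude that
$$\sum_{j=1}^mc_j\min\big\{1,\ \eta\|Rv_j\|+\eta^2c_j|G^{-1/2}v_j|^2\big\}^2\le\big(45\,\omega_3(\epsilon)\big)^2.\tag{S8}$$

Assign to each $k\le d$ with $c_k>0$ the index $j=\lceil k/4\rceil\le m$. Then $c_j\ge c_k$ and $4j-3\le k$, and each $j$ is used at most four times. If the $F_i$ are spanned by the leading right singular vectors of $R$, then $\|Rv_j\|\ge r_k$. If they are spanned by the eigenvectors of $G$ for its smallest eigenvalues, then $|G^{-1/2}v_j|^2\ge1/g_k$. Using (S8) once with each choice shows that both
$$\Big(\sum_{k\le d}c_k\min\{1,\eta r_k\}^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\sum_{k\le d}c_k\min\{1,\eta^2c_k/g_k\}^2\Big)^{1/2}$$
are at most $90\,\omega_3(\epsilon)$. Hence $\Omega_3^0(\eta)\le180\,\omega_3(\epsilon)$.

It remains to pass from $c_k$ to $c_k(\eta)$. The function $x\mapsto\min\{x,\ \eta r_kx+\eta^2x^3/g_k\}$ is 3-Lipschitz on $[0,\infty)$, because its second branch is active only where $\eta r_k+\eta^2x^2/g_k\le1$. Since $c_k\le c_k(\eta)\le c_k'$, inequality (S1) gives
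$$\Omega_3(\eta)\le\Omega_3^0(\eta)+3\Big(\sum_k\big(\sqrt{c_k'}-\sqrt{c_k}\big)^2\Big)^{1/2}\le\Omega_3^0(\eta)+3\,\mathsf B(\bar C,C')\le183\,\omega_3(\epsilon).$$

Steps 4–6 and (S5) give $\Omega(\epsilon/2,\delta)\le(13+8+183)\,\omega(\epsilon,\delta)$. ∎

#### Proof of Proposition 3.2

Let $\rho=\epsilon r_1<1$, and apply Lemma S3 to $\hat{\mathcal I}=\mathcal I+\Delta$. Then $\|E\|\le\epsilon/(1-\rho)$ and $\|\hat S\|\le\sqrt{c_1}/(1-\rho)$. Since $\mathcal I\hat S=-E\bar S(\mathrm{Id}+Z^\dagger Z)^{-1/2}$, we obtain $\|\hat C\mathcal I^\dagger\|\le\epsilon c_1/(1-\rho)^2$.

Put $y=(\mathrm{Id}+\Delta R)^{-1}(\hat f-\hat{\mathcal I}\bar a)$. Then $|y|\le\delta/(1-\rho)$, and the residual equals $\hat{\mathcal I}Ry$. Lemma S1(3) becomes
$$\hat a-\bar a=Ry-\hat C\mathcal I^\dagger(G^{-1}y+w).$$
This yields the first, second and fourth terms of $\Lambda$, each with a factor at most $(1-\rho)^{-3}$.

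Because $\psi(x)\le x/2$, the last term of (S4) is at most $\frac12\|\bar CE^\dagger G^{-1}E\bar S\|_{\mathsf{HS}}$. Horn's inequality now gives
$$\mathsf B(\bar C,\hat C)\le\frac{\epsilon}{1-\rho}\Big(\sum_{k\le d}c_kr_k^2\Big)^{1/2}+\frac{\epsilon^2}{2(1-\rho)^2}\Big(\sum_{k\le d}\frac{c_k^3}{g_k^2}\Big)^{1/2},\tag{S9}$$
which completes the upper bound.

For the lower bound, Lemma S2(1) gives $\Omega\ge\Omega^0$. Suppose $\epsilon(r_1+\kappa)\le1$. Then $\Omega_1^0(\epsilon/2)=r_1+\epsilon\kappa^2/2$ and $\Omega_2^0(\epsilon/2)\ge\epsilon c_1|w|/\sqrt5$. Each minimum in $\Omega_3^0(\epsilon/2)$ equals its second argument, so $\Omega_3^0(\epsilon/2)$ is at least $2^{-3/2}$ times the sum of the third and fifth terms of $\Lambda$. Thus $\Omega(\epsilon/2,\delta)\ge\Lambda/3$, and Theorem 3.1 applies. ∎

#### Proof of Corollary 3.3

Note that $\|R\|=r_1$ and $\|\bar C\|\|G^{-1}\|=\kappa^2$. From the definition of $\Lambda$ and $\bar C\le C$,
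$$\Lambda\le(r_1+\epsilon\kappa^2)\big(\delta+\epsilon\sqrt{\operatorname{tr}C}\big)+\epsilon\kappa^2|f-\mathcal Ia|.\tag{S10}$$
So statement 2 implies statement 1, by Proposition 3.2.

Conversely, statement 1 forces $\epsilon_0<s$. Letting $\delta\to\infty$ in Theorem 3.1 gives
$$r_1+\min\{\epsilon_0\kappa^2/2,\ \kappa\}\le\Omega_1(\epsilon_0/2)\le204K,$$
which bounds both $r_1$ and $\kappa$. ∎

#### Proof of Proposition 4.1

Write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(D)^l$, and $\lesssim$ for inequalities with constants independent of $h$, $\epsilon$, $a$ and $b$. The norm $\|\cdot\|_C$ is equivalent to $\|\cdot\|_\nu$. Let $A$ be the block-diagonal operator with blocks $A(p_i)$.

Let $\Phi:\mathcal F^l\to\mathbb R^d$ denote testing against an $\mathcal H$-orthonormal basis of $V_h^l$. Then $\Phi\Phi^\dagger=\mathrm{Id}$, $\mathcal I=\Phi A$ and $f=\mathcal Iu^*$. By (3), $\|\hat{\mathcal I}-\mathcal I\|\le\epsilon$ and $|\hat f-f|\le\sqrt l\,\epsilon$.

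*Posterior variance.* Let $u\in N_C$. For every $v\in V_h^l$, coercivity gives $\|u\|_1^2\lesssim\langle Au,u-v\rangle$. The approximation estimate $\inf_v\|u-v\|_1\lesssim h\|u\|_2$ (Scott and Zhang, 1990) and interpolation of Sobolev norms yield
$$\|u\|_1\lesssim h\|u\|_2\lesssim h\,\|u\|_1^{1-1/(\nu-1)}\|u\|_\nu^{1/(\nu-1)}.$$
Hence $c_1\lesssim h^{2(\nu-1)}$.

*Gram matrix and gain.* We construct a smooth solution of $\mathcal Iu=y$ by smoothing and correction, in the spirit of the band-limited interpolants of Narcowich and Ward (2004).

Extend $v\in V_h^l$ by zero. Its gradient is constant on cells, and the fraction of a cell within distance $|z|$ of its boundary is $\lesssim|z|/h$. Therefore
$$\|\nabla v(\cdot+z)-\nabla v\|_{L^2(\mathbb R^n)}^2\lesssim\min\{1,|z|/h\}\,\|v\|_1^2.$$
Integrating against $|z|^{-n-1/2}$ gives $\|v\|_{H^{5/4}(\mathbb R^n)}\lesssim h^{-1/4}\|v\|_1$.

On a Lipschitz domain, the spaces of functions in $H^\sigma(\mathbb R^n)$ supported in $\bar D$ form a real interpolation scale (Chandler-Wilde et al., 2015, Section 4). Apply the resulting $K$-functional estimate between orders $1$ and $\nu$. For each $\beta>0$ it provides $\tilde v\in\mathcal H_C$ with
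$$\|v-\tilde v\|_1+(\beta h)^{\nu-1}\|\tilde v\|_\nu\lesssim(\beta h)^{1/4}\|v\|_{H^{5/4}(\mathbb R^n)}\lesssim\beta^{1/4}\|v\|_1,$$
where the constants do not depend on $\beta$.

Given $y\in\mathbb R^d$, the Lax–Milgram lemma provides $v\in V_h^l$ with $\mathcal Iv=y$ and $\|v\|_1\lesssim|y|$. Fix $\beta$, independently of $h$ and $y$, so small that $|y-\mathcal I\tilde v|\le|y|/2$. Repeat the construction on the residual and sum the geometric series. This gives $u\in\mathcal H_C$ with
$$\mathcal Iu=y,\qquad\|u\|\lesssim|y|,\qquad\|u\|_C\lesssim h^{1-\nu}|y|.$$
By Lemma S1, $|G^{-1/2}y|\le\|u\|_C$ and $\|Ry\|=\|u-Qu\|\le\|u\|+\sqrt{c_1}\|u\|_C$. Hence
$$g_1\gtrsim h^{2(\nu-1)},\qquad r_1\lesssim1,\qquad\kappa\lesssim1.$$

*Upper bounds.* Choose $\epsilon_0\le1$ with $\epsilon_0r_1\le\frac14$ for all $h$. Then $2\epsilon_0<s$, so $\hat{\mathcal I}$ is surjective. We have $|f-\mathcal Ia|+\|\bar a\|\lesssim\|u^*\|+\|a\|$, and we may take $\delta=\epsilon(\sqrt l+\|\bar a\|)$. The bound on $W_2$ follows from Proposition 3.2 and (S10). Inequality (S9) gives
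$$\mathsf B(\bar C,\hat C)\lesssim\epsilon\sqrt{dc_1}\lesssim\epsilon h^{\nu-1-n/2}.$$

*Lower bounds.* On a ball, the singular values of the embedding $H^\nu\to H^1$ are of exact order $k^{-(\nu-1)/n}$ (Edmunds and Triebel, 1996, Section 3.3). Extension and restriction, using one ball inside $D$ and one containing it, show that $s_k(C)$ is of exact order $k^{-2(\nu-1)/n}$. Since $C-\bar C$ has rank $d$ and $\mathcal IR=\mathrm{Id}$,
$$c_d\ge s_{2d}(C)\gtrsim h^{2(\nu-1)},\qquad r_d\ge1/\|A\|,\qquad g_1\le\|A\|^2s_d(C)\lesssim h^{2(\nu-1)}.$$
The last estimate confirms the order of $\|G^{-1}\|$ quoted in Section 4.2. The first two give $\Omega_3(\epsilon/2)\gtrsim\epsilon h^{\nu-1-n/2}$.

Let $l=1$. Every $\Delta$ with $\|\Delta\|\le\epsilon$ arises from $\hat A=A+\Phi^\dagger\Delta$, which satisfies (3). Theorem 3.1 therefore gives the lower bound on $\mathsf B$. Finally, taking $\hat A=A$ and $\hat b=b+\epsilon\Phi^\dagger y$ with $|y|=1$ moves the mean by $\epsilon\|Ry\|\ge\epsilon/\|A\|$. ∎
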